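# A Limit of the Generalized Cavity Method: Annealed Minima of a Soft-Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized cavity method of Cavagna, Giardina and Parisi counts marginal metastable states by letting the distribution of the magnetizations depend on a field. Its equations close because the reaction of the system on an added spin is replaced by a number. We prove that this step can give a wrong answer at leading order. Our example is the zero-field Sherrington-Kirkpatrick model with quartic soft spins, whose local minima we count in the annealed sense. Throughout the non-convex phase we obtain a variational formula for their complexity and the exact form of their magnetization distribution. This form differs from the cavity prediction by a factor $e^{-\mu/s}$, where $s$ is the effective curvature of a site and $\mu>0$. The closed cavity equations have no stable solution at all. The reason is that the lowest Hessian eigenvalue is of order $1/N$, the scale at which the reaction stops being self-averaging. For double-well and pure quartic potentials we find the whole limiting law of the reaction, and deduce the joint law of the lowest eigenvalues.

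---

Mean-field theory rests on the law of large numbers. A spin feels the rest of the system through sums of many small terms, and one treats each sum as a Gaussian variable or as a constant. Marginal systems put this reasoning under strain, since one soft mode may contribute as much to a response function as all the others together. Whether it does depends on how fast the mode softens with the size $N$.

The metastable states of the Sherrington-Kirkpatrick (SK) model are believed to break the BRST supersymmetry and to have one soft mode, with an eigenvalue of order $N^{-1/2}$ [1,2]. This spoils the correspondence between the states of $N$ and $N+1$ spins. Cavagna, Giardina and Parisi [3], and by another route Rizzo [4], repaired the cavity method accordingly. In [3] an exact recursion for the density of states in a field is closed on a single-site function $p(m|h)$, and the Bray-Moore solution [5] is recovered. The closed equation is then proposed for any system in which the field exerted by the new spin is known.

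Here we ask how far this proposal extends. The closure replaces the Onsager reaction $S=\xi^TH^{-1}\xi$ by a number, where $H$ is the Hessian and $\xi\sim N(0,I/N)$ contains the couplings of the new spin. If $0<\nu_1\le\nu_2\le\dots$ are the eigenvalues of $H$, then at fixed $H$

$$\mathbb E\,S=\sum_l\frac1{N\nu_l},\qquad \operatorname{Var}S=\sum_l\frac2{(N\nu_l)^2}.\tag{1}$$

When the mean is bounded, the variance vanishes if and only if $N\nu_1\to\infty$. We prove that the annealed minima of a standard model lie exactly on the borderline $\nu_1\asymp1/N$. We show that the closure fails there, and we find the kernel that replaces it.

The model is

$$F(\mathbf m)=\sum_{i=1}^NV(m_i)-\frac12\mathbf m^TJ\mathbf m,\qquad V(m)=\frac{m^4}4-\frac{am^2}2,\qquad \mathbf m\in\mathbb R^N,\tag{2}$$

where $J$ is symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$. For $a<-2$ the function $F$ is convex with high probability, so we assume $a>-2$. A *state* is a stationary point $\mathbf m\ne0$ with $H=\nabla^2F(\mathbf m)\succ0$, and $\mathcal N$ is the number of states. As in [3] we work with the annealed measure $\mathbb P^*$,

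$$\mathbb E^*f=\frac1{\mathbb E\mathcal N}\,\mathbb E\sum_{\text{states}}f(\mathbf m,H).\tag{3}$$

We write $A=H^{-1}$ and $\hat p=N^{-1}\sum_i\delta_{m_i}$. Brackets denote the average over a distribution $p$, or over the sites.

Model (2) describes the coherent Ising machine. Yamamura, Mabuchi and Ganguli [6] studied it with non-rigorous replica and supersymmetry-breaking cavity methods, and found that the Hessian spectrum at local minima reaches zero. Chen, Lu and Sen [7] proved a variational formula for the annealed number of all stationary points in models with non-spherical potentials. Ben Arous, Bourgade and McKenna [8] counted the minima of soft spins in a quadratic well. Positivity constraints and biases on the Hessian also enter the Kac-Rice computations of [9,10]. Our variational formula follows the general strategy of these works. What we add is a proof that the positivity constraint is active for every $a>-2$, the resulting failure of the closure, and the identification of the Lagrange multiplier with the fluctuations of $S$.

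We first recall what the method of [3] predicts for (2). This paragraph is heuristic, and serves only to identify the equations that we test. The new spin $m_0$ exerts the fields $\xi_im_0$, and the Jacobian of its own equation is $V''(m_0)-S$. Replace $S$ by a number $\chi$, keep only positive Jacobians, and take $\ln p(m|h)$ quadratic in $h$. The integral over $\xi$ gives

$$p(m)\propto s_+(m)\,e^{Q(m)},\qquad s=V''-\chi,\qquad\langle1/s\rangle=\chi,\tag{4}$$

where $Q=Q_p$ is defined by

$$Q=-\frac{(V'-\kappa m)^2}{2q}+\lambda m^2,\quad q=\langle m^2\rangle,\quad\kappa=\frac{\langle mV'\rangle}{2q},\quad\lambda=\frac{\langle(V'-\kappa m)^2\rangle}{2q^2}-\frac1{2q}.\tag{5}$$

The supersymmetry-breaking parameters are $\Delta=\kappa-\chi$ and $\lambda$. A solution is called stable if it obeys Plefka's condition $\langle s^{-2}\rangle\le1$ [11].

**Proposition 1.** *No solution of (4) and (5) is stable. Every solution with $a+\chi<0$ is supersymmetric, that is, $\Delta=\lambda=0$.*

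To state the correct result, let $\mathcal P$ be the space of distributions with $q>0$ and finite sixth moment. Convergence in $\mathcal P$ means weak convergence together with convergence of that moment. Let $\chi(p)$ be the smallest $x$ such that $V''>x$ almost surely and $\langle1/(V''-x)\rangle=x$. Define

$$G(p)=-\frac12\ln(2\pi q)-\frac{\langle V'^2\rangle}{2q}+\frac{\langle mV'\rangle^2}{4q^2},\qquad L(p)=\langle\ln(V''-\chi(p))\rangle+\frac{\chi(p)^2}2,$$

$$\Phi(p)=-\langle\ln p\rangle+G(p)+L(p).\tag{6}$$

We set $L=-\infty$ if $\chi(p)$ does not exist, and $\Phi=-\infty$ if $p$ has no density. Finally, let $\Psi_\mu(s)=s\,e^{-\mu/s}$ for $s>0$, and $\Psi_\mu(s)=0$ otherwise.

**Theorem 1.** *Let $a>-2$.*

*(a) $N^{-1}\ln\mathbb E\mathcal N\to\Sigma=\max_{\mathcal P}\Phi\ge0$. The set $\mathcal M$ of maximizers is compact. The $\mathbb P^*$-probability that $\hat p$ lies outside any given neighbourhood of $\mathcal M$ is exponentially small.*

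*(b) Every $p\in\mathcal M$ has the form*

$$p(m)\propto\Psi_\mu(s(m))\,e^{Q(m)},\qquad\mu>0,\qquad\langle1/s\rangle=\chi,\qquad\langle1/s^2\rangle=1,\tag{7}$$

*with $\chi=\chi(p)$, $s=V''-\chi$, and $Q$ given by (5).*

Thus the factor $e^Q$, which accounts for the fields, is exactly that of [3], while the Jacobian is not. No change of parameters can repair (4). The logarithmic derivative of (7) has multiple poles at the complex zeros of $s$. That of $|V''-z|\,e^{R}$ has only simple poles, for any complex $z$ and any polynomial $R$.

The second theorem explains the extra factor. For $k$ new spins, let $S$ be the $k\times k$ matrix $S_{jl}=\xi_j^TA\,\xi_l$, where the $\xi_j\sim N(0,I/N)$ are independent of each other and of the state. Put $\det_+X=\det X$ if $X\succ0$, and $\det_+X=0$ otherwise.

Let $\mathcal W_k$ be a real $k\times k$ Wishart matrix with $k+3$ degrees of freedom, whose density is proportional to $\det_+X\,e^{-\operatorname{tr}X/2}$. As $k\to\infty$, its lowest eigenvalues, multiplied by $k$, converge jointly in law to finite limits $0<\Lambda_1<\Lambda_2<\dots$ [12, Theorem 1]. The first has $\mathbb P(\Lambda_1>x)=e^{-x/2}I_1(2\sqrt x)/\sqrt x$, with $I_1$ the modified Bessel function [13].

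**Theorem 2.** *Let $a>-2$. Take a sequence of sizes along which $\hat p$ converges in law under $\mathbb P^*$ to some, possibly random, $\mathsf p\in\mathcal M$, with parameters $\chi,\mu$. Take $\mathcal W_k$ and $\Lambda$ independent of $\mathsf p$, and put $S^\circ=\chi I+2\mu\,\mathcal W_k^{-1}$.*

*(a) For fixed $k$ the matrix $S$ is tight. Every limit point $(\mathsf p,S)$ satisfies, for all symmetric $X\succ-aI$,*

$$\mathbb E[\det{}_+(X-S)\mid\mathsf p]=\det\Psi_\mu(X-\chi I),\qquad\mathbb P(S\prec X\mid\mathsf p)=\mathbb P(S^\circ\prec X\mid\mathsf p).\tag{8}$$

*If $a\ge0$, then $(\hat p,S)$ converges in law to $(\mathsf p,S^\circ)$.*

*(b) Jointly with $\hat p$, $N\nu_1$ converges in law to $\Lambda_1/(2\mu)$. If $a\ge0$, then $(N\nu_1,\dots,N\nu_l)$ converges in law to $(\Lambda_1,\dots,\Lambda_l)/(2\mu)$ for every fixed $l$.*

Every sequence of sizes has such a subsequence, by Theorem 1. For a Gaussian invariant matrix conditioned to be positive, a hard edge at zero can be studied through the explicit joint density of the eigenvalues [14]. Here the Hessian is not rotationally invariant and we have no such formula. We shall instead read the law of the eigenvalues off that of the magnetizations.

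We now turn to the proofs. In order to add spins without rescaling the couplings, we allow the variance $(1+\delta_{ij})/n$ with $N-n$ fixed. Theorem 1 and the lemmas are proved in this generality.

For $\mathbf m\ne0$ put $\mathbf e=\mathbf m/|\mathbf m|$, $P=I-\mathbf e\mathbf e^T$ and $y_i=V'(m_i)$. Let $M_c$ be the symmetric matrix determined by

$$M_c\mathbf m=2\mathbf m^3,\qquad PM_cP=P\operatorname{diag}(3m_i^2-c)P,$$

where powers are taken componentwise. Then $M_c=M_0-cP$. Conditionally on the stationarity equation $J\mathbf m=\mathbf y$, the Hessian has the law of

$$H_{\mathbf m}=M_a-PWP,$$

where $W$ is a copy of $J$. The Kac-Rice formula [15] states that

$$\mathbb E\sum_{\text{states}}f(\mathbf m,H)=\int d\mathbf m\;\varphi(\mathbf m)\,\mathbb E[f(\mathbf m,H_{\mathbf m})\det{}_+H_{\mathbf m}].\tag{9}$$

Here $\varphi$ is the density at $\mathbf y$ of $J\mathbf m$, whose covariance is $(|\mathbf m|^2I+\mathbf m\mathbf m^T)/n$:

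$$\varphi(\mathbf m)=\frac1{\sqrt2}\Big(\frac{2\pi|\mathbf m|^2}n\Big)^{-N/2}\exp\Big[-\frac{n|\mathbf y|^2}{2|\mathbf m|^2}+\frac{n(\mathbf m\cdot\mathbf y)^2}{4|\mathbf m|^4}\Big].\tag{10}$$

In the SK model a finite-rank term splits a zero mode off the spectrum. The first lemma shows that this cannot happen for the quartic potential.

**Lemma 1.** *If $s_i=3m_i^2-c\ge\delta\ge0$ for all $i$, then $M_c\succeq\frac23q\,\mathbf e\mathbf e^T$, with $q=|\mathbf m|^2/N$. If $\delta>0$, then also $M_c\succeq(8/\delta+3/(2q))^{-1}I$.*

*Proof.* Write $v=w+tm$ with $\langle wm\rangle=0$. Let $\tilde s=3m^2-\max(c,0)$, so that $0\le\tilde s\le\min(s,3m^2)$ and $3\langle wm^3\rangle=\langle w\tilde sm\rangle$. Completing the square gives

$$\frac{v^TM_cv}N=\langle sw^2\rangle+4t\langle wm^3\rangle+2t^2\langle m^4\rangle\ge t^2\Big\langle2m^4-\frac49\tilde sm^2\Big\rangle\ge\frac23t^2\langle m^4\rangle.\tag{11}$$

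Since $\langle m^4\rangle\ge q^2$, this proves the first claim. For the second, add the bound

$$\delta|w|^2\le w^TM_cw\le2v^TM_cv+4t^2N\langle m^4\rangle\le8\,v^TM_cv.\qquad\blacksquare$$

*Proof of Proposition 1.* Let $c=a+\chi$, so that $s=3m^2-c$. If $c\ge0$, then $\langle s^{-2}\rangle\propto\int_{s>0}e^Q\,dm/s=\infty$.

Let $c<0$. We construct the zero mode that accompanies supersymmetry breaking [1,2,16], and use (11) to show that it vanishes. Put

$$B=(V'-\kappa m)/q,\qquad v=(\Delta B+2\lambda m)/s.$$

Then $Q'=s(v-B)$. For a polynomial $f$, the identity $\int(fe^Q)'dm=0$ reads $\langle fv\rangle=\langle fB\rangle-\langle f'/s\rangle$. By (5), $\langle mB\rangle=\kappa$ and $\langle B^2\rangle=2\lambda+1/q$. Taking $f=m$ and $f=B$ we find

$$\langle mv\rangle=\Delta,\qquad\langle Bv\rangle=2\lambda+\frac{\Delta\chi}q,\qquad\text{hence}\quad\langle sv^2\rangle=4\lambda\Delta+\frac{\Delta^2\chi}q.$$

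The inequalities in (11) hold equally for averages over $p$. In terms of $v$, the quadratic form in (11) is

$$\langle sv^2\rangle-2\langle Bv\rangle\langle mv\rangle+\frac\chi q\langle mv\rangle^2,$$

which vanishes by the values just found. Therefore $t=\Delta/q=0$. Then $\langle sv^2\rangle=0$, so $\lambda=0$.

It follows that $u=m^3-cm$ has the law $N(0,q)$, because $du=s\,dm$. Now $m$ is an odd non-linear function of $u$ with derivative $1/s$. The strict Gaussian Poincaré inequality gives $q=\langle m^2\rangle<q\langle s^{-2}\rangle$. ∎

To evaluate (9) we use two results on deformed Gaussian matrices [17]. Suppose that $\hat p\to p$ weakly.

- By Pastur's theorem, the spectral distribution of $\operatorname{diag}V''(m_i)-W$ converges in probability to the free convolution $\rho_p$ of the semicircle law with the law of $V''$. The same holds for $H_{\mathbf m}$, which differs from this matrix by rank at most two.
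- By Biane's description of $\rho_p$, its lower edge is the supremum of $x-\langle1/(V''-x)\rangle$ over $x<\operatorname{ess\,inf}V''$. If $-t$ is below the edge and $g_t=\int\rho_p(d\nu)/(\nu+t)$, then $g_t$ is the smallest solution of $g=\langle1/(V''+t-g)\rangle$.

Hence $\rho_p$ is supported in $[0,\infty)$ exactly when $\chi(p)$ exists, and then $g_t\uparrow\chi(p)$ as $t\downarrow0$. The two functions $\int\ln(\nu+t)\,d\rho_p$ and $\langle\ln(V''+t-g_t)\rangle+g_t^2/2$ have the same derivative $g_t$, and their difference vanishes as $t\to\infty$. Therefore

$$L(p)=\int\ln\nu\;\rho_p(d\nu),\tag{12}$$

with the convention $\ln\nu=-\infty$ for $\nu\le0$.

Let $p_\tau$ be the law of $\sqrt\tau\,m$. For $\tau>1$ the dilation increases $V''$, so (12) gives $L(p_\tau)\ge L(p)$. If $\chi(p)$ exists, it also gives

$$\langle1/(V''-x)\rangle_{p_\tau}<x\quad\text{for }x\text{ slightly smaller than }\chi(p).\tag{13}$$

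**Lemma 2.** *Take a deterministic sequence $\mathbf m=\mathbf m^{(N)}$ with bounded empirical sixth moments, such that $\hat p\to p\in\mathcal P$ weakly.*

*(i) $\limsup\frac1{2N}\ln\mathbb E(\det_+H_{\mathbf m})^2\le L(p)$.*

*(ii) Suppose that some $x<\liminf\min_iV''(m_i)$ satisfies $\langle1/(V''-x)\rangle<x$. Then there is $\theta>0$ such that $H_{\mathbf m}-\frac q3\mathbf e\mathbf e^T\succeq\theta I$ with probability tending to one. Moreover, $\liminf\frac1N\ln\mathbb E\det_+(H_{\mathbf m}-\frac q3\mathbf e\mathbf e^T)\ge L(p)$.*

*(iii) If $\chi(p)$ exists and $\mathbb P(H_{\mathbf m}\succ0)=e^{-o(N)}$, then $\liminf\min_iV''(m_i)\ge\chi(p)$.*

*Proof.* (i) Let $\ell_\eta$ be the logarithm on $[\eta,\infty)$, continued by its tangent below $\eta$. Then $\det_+H\le\exp\operatorname{tr}\ell_\eta(H)$. As a function of the underlying standard Gaussians, this trace has Lipschitz constant $O(1/\eta)$. Gaussian concentration gives

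$$\mathbb E(\det{}_+H_{\mathbf m})^2\le\exp[2\,\mathbb E\operatorname{tr}\ell_\eta(H_{\mathbf m})+O(\eta^{-2})].$$

Since $N^{-1}\mathbb E\operatorname{tr}H_{\mathbf m}^2$ is bounded, $N^{-1}\mathbb E\operatorname{tr}\ell_\eta(H_{\mathbf m})\to\int\ell_\eta\,d\rho_p$. This integral decreases to $L(p)$ as $\eta\downarrow0$.

(ii) We use a Gaussian comparison, as was done for TAP Hessians in [18]. By Lemma 1, $M=M_{a+x}-\frac q3\mathbf e\mathbf e^T$ satisfies $M\succeq\frac12M_{a+x}\succeq\delta I$ for some $\delta>0$. The matrix to be bounded is $M+xP-PWP$.

For $\xi\sim N(0,I/n)$, the increments of $2|u|\,\xi\cdot u$ dominate those of $u^TWu$. Indeed, $n$ times the difference of their variances is $2(|u|^2-|u'|^2)^2+4(|u||u'|-u\cdot u')^2$. The Sudakov-Fernique inequality thus gives

$$-\mathbb E\,\nu_{\min}(M+xP-PWP)\le\mathbb E\max_{|v|=1}\big[2|Pv|\,\xi\cdot Pv-x|Pv|^2-v^TMv\big].$$

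Put $\Xi=\xi^TPM^{-1}P\xi$. For $0<\eta<1$,

$$2|Pv|\,\xi\cdot Pv\le(1-\eta)\,v^TMv+|Pv|^2\,\Xi/(1-\eta).$$

The matrix $M^{-1}$ is bounded, and $M$ differs from $\operatorname{diag}(V''(m_i)-x)$ by rank at most two. Hence $\Xi\to\langle1/(V''-x)\rangle<x$ in $L^1$. For small $\eta$, the expected lowest eigenvalue is therefore at least $\eta\delta-o(1)$. Gaussian concentration gives the first claim. The second follows from the first and the convergence of the spectral distribution.

(iii) Fix $t>0$. By the hypothesis and Gaussian concentration of the lowest eigenvalue, $H_{\mathbf m}+tI\succeq\frac t2I$ with probability tending to one. Choose $i$ minimizing $|m_i|$, so that $m_i$ is bounded. Let $f$ be the normalized projection of the $i$th coordinate vector on $\mathbf m^\perp$. Then $M_af=V''(m_i)f+O(N^{-1/2})$ in norm.

The diagonal entry of $H_{\mathbf m}$ along $f$ is thus $V''(m_i)+o(1)$. Up to a vector of norm $o(1)$, the rest of that column is Gaussian with covariance $I/n$ on $\{f,\mathbf m\}^\perp$, and is independent of the complementary block. Positivity of the Schur complement gives $V''(m_i)+t\ge g_t-o(1)$. Let $t\downarrow0$. ∎

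*Proof of Theorem 1(a).* With probability tending to one, the global minimum of $F$ is not at the origin. By Sard's theorem, non-zero stationary points are almost surely non-degenerate. So $\mathbb E\mathcal N\ge1-o(1)$.

We next restrict to a compact set. Bézout's theorem gives $\mathcal N\le3^N$. Every state satisfies

$$|\mathbf m^3|\le(\|J\|+|a|)\,|\mathbf m|,\qquad3|\mathbf m|^2\ge\operatorname{tr}(J+aI)_+,$$

by stationarity and by $H\succ0$ respectively. For large $K$ we have $\mathbb P(\|J\|>K)\le e^{-3N}$. Since $a>-2$, the last trace is at least a constant times $N$, outside an event of probability $e^{-\mathrm{const}\,N^2}$. Hence, for suitable $q_0,C_0>0$, the states with $\hat p$ outside

$$\mathcal K=\{p:\ q\ge q_0,\ \langle m^6\rangle\le C_0\}$$

have mean number at most $e^{-N}$.

The set $\mathcal K$ is weakly compact, and the second and fourth moments are weakly continuous on it. The entropy is upper semicontinuous on $\mathcal K$. So is $L$, as the infimum of the continuous functionals $\int\ell_\eta\,d\rho_p$.

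For the upper bound, consider the compact set of pairs $(p,t)$ with $p\in\mathcal K$ and $\langle m^6\rangle_p\le t\le C_0$. Restrict (9) to those $\mathbf m$ for which $(\hat p,\langle m^6\rangle_{\hat p})$ is near $(p,t)$. Sanov's theorem, with a Gaussian reference measure, bounds their volume by the entropy. Equation (10) gives $\varphi$, and Lemma 2(i) bounds the determinant. As the neighbourhood shrinks, the exponential rate of this contribution is at most

$$\Phi(p)-\frac{t-\langle m^6\rangle_p}{2q}.\tag{14}$$

This function is upper semicontinuous, and its maximizers have $t=\langle m^6\rangle_p$. A finite covering proves the upper bound $\max_{\mathcal K}\Phi$, with a strictly smaller rate away from the maximizers. It also follows that these form a compact subset of $\mathcal P$.

For the lower bound, take $p\in\mathcal P$ with $\Phi(p)>-\infty$, and draw the $m_i$ independently from $p_\tau$ with $\tau>1$. By (13), Lemma 2(ii) applies almost surely. Together with the law of large numbers, it gives

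$$\liminf\frac1N\ln\frac{\varphi(\mathbf m)\,\mathbb E\det_+H_{\mathbf m}}{\prod_ip_\tau(m_i)}\ge\Phi(p_\tau).$$

So the states with $\hat p$ near $p_\tau$ have mean number at least $e^{N(\Phi(p_\tau)-o(1))}$. Finally, $\liminf_{\tau\downarrow1}\Phi(p_\tau)\ge\Phi(p)$. This matches the upper bound, and shows that every maximizer over $\mathcal P$ lies in $\mathcal K$. ∎

*Proof of Theorem 1(b).* Fix $p\in\mathcal M$, with its $\chi$, $s$ and $Q$. Differentiation shows that $Q$ is the first variation of $G$ at $p$.

For $\mu\ge0$ let $p^\mu\propto\Psi_\mu(s)e^Q$. The average of $1/s$ under $p^\mu$ is finite and continuous in $\mu$, and it tends to zero as $\mu\to\infty$. If it is at most $\chi$ at $\mu=0$, choose $\mu=0$. Otherwise choose $\mu$ so that it equals $\chi$.

Consider the mixture $p_\epsilon=(1-\epsilon)p+\epsilon p^\mu$, and put $f_\epsilon(x)=\langle1/(V''-x)\rangle_{p_\epsilon}-x$. Since $f_\epsilon(\chi)\le0$, the number $\chi_\epsilon=\chi(p_\epsilon)$ exists and is at most $\chi$. For $x<\chi$ we have $f_0(x)>0$ and $f_\epsilon(x)\ge(1-\epsilon)f_0(x)-\epsilon\chi$. Hence $\chi_\epsilon\to\chi$, and

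$$L(p_\epsilon)=\langle\ln s\rangle_{p_\epsilon}+\frac{\chi^2}2+\int_{\chi_\epsilon}^\chi f_\epsilon\,dx\ \ge\ \langle\ln s\rangle_{p_\epsilon}+\frac{\chi^2}2-o(\epsilon).$$

Let $\Omega(p')=\langle Q+\ln s-\ln p'\rangle_{p'}$. By concavity of the entropy,

$$0\ge\Phi(p_\epsilon)-\Phi(p)\ge\epsilon\,[\Omega(p^\mu)-\Omega(p)]-o(\epsilon).$$

By the choice of $\mu$, the bracket is the relative entropy of $p$ with respect to $p^\mu$. Thus $p=p^\mu$.

The left derivative of $f_0$ at its first zero is non-positive, so $\langle s^{-2}\rangle\le1$. If $\mu$ were zero, $p$ would be a stable solution of (4) and (5), contrary to Proposition 1. Hence $\mu>0$.

Suppose finally that $\langle s^{-2}\rangle<1$. Keep $Q$ fixed and define $p^{(t)}\propto\Psi_{\mu_t}(s-t)e^Q$, with $\mu_t$ chosen so that the average of $1/(s-t)$ is $\chi+t$. The function $\Psi_\mu$ is smooth and vanishes to all orders at zero, and the $\mu$-derivative of the constraint is $-\operatorname{Var}(1/s)\ne0$. So this is a smooth family for small $|t|$.

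The average of $(s-t)^{-2}$ stays below one, so $\chi(p^{(t)})=\chi+t$ by convexity. Differentiating (6) and the constraint at $t=0$ gives

$$\frac d{dt}\Phi(p^{(t)})=\mu\int\frac{\partial_tp^{(t)}}s\,dm=\mu\,(1-\langle s^{-2}\rangle)>0.$$

This contradicts maximality. ∎

Before adding spins we need two estimates on the response. They concern quantities of order one, yet convexity allows us to deduce them from the exponential bounds above.

**Lemma 3.** *Under $\mathbb P^*$, $N^{-1}\operatorname{tr}A$ is tight and $N^{-1}\mathbf e^TA\mathbf e\to0$ in probability.*

*Proof.* For symmetric $Y$ let $Z_{\mathbf m}(Y)=\mathbb E\det_+(H_{\mathbf m}+Y)$, and let $\bar A=\mathbb E^*[A\mid\mathbf m]$. We have $\mathbf e^TH_{\mathbf m}\mathbf e>0$, and the block on $\mathbf m^\perp$ has a positive density. Hence $Z_{\mathbf m}(0)>0$ and $\det H_{\mathbf m}\ne0$ almost surely.

The function $\det_+$ is locally Lipschitz, with a gradient of polynomial growth. So we may differentiate under the expectation, and the gradient of $\ln Z_{\mathbf m}$ at zero is $\bar A$. Moreover $\det_+$ is log-concave, and marginals of log-concave functions are log-concave by Prékopa's theorem [19]. Therefore

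$$\ln Z_{\mathbf m}(Y)\le\ln Z_{\mathbf m}(0)+\operatorname{tr}\bar AY.\tag{15}$$

We shall combine this with the scaling relation $H_{\sqrt\tau\mathbf m}=H_{\mathbf m}+(\tau-1)M_0$.

First, $T=N^{-1}\operatorname{tr}\bar AM_0$ is tight. It is non-negative by Lemma 1. For $\tau=1-\delta/N$ with $0<\delta<1$, inequality (15) gives $Z_{\sqrt\tau\mathbf m}(0)\le Z_{\mathbf m}(0)e^{-\delta T}$. By (10), $\tau^{N/2}\varphi(\sqrt\tau\mathbf m)\le e^{C\delta}\varphi(\mathbf m)$ whenever the empirical law of $\sqrt\tau\mathbf m$ is in $\mathcal K$. Integrating over these $\mathbf m$ gives

$$1-o(1)\le e^{C\delta}\,\mathbb E^*e^{-\delta T}.$$

Since $\delta$ is arbitrary, $T$ is tight.

Second, $N^{-1}\ln\mathbb P(H_{\mathbf m}\succ0)$, regarded as a function of $\mathbf m$, tends to zero in $\mathbb P^*$-probability. Indeed,

$$Z_{\mathbf m}(0)^2\le\mathbb P(H_{\mathbf m}\succ0)\,\mathbb E(\det{}_+H_{\mathbf m})^2.$$

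In the upper bound (14), the points where this probability is below $e^{-\eta N}$ therefore lose a rate $\eta/2$.

By these two facts, compactness of $\mathcal M$ and Markov's inequality, it suffices to prove the claims for $\bar A$ along a deterministic sequence with

$$\hat p\to p\in\mathcal M,\qquad T\le K,\qquad\mathbb P(H_{\mathbf m}\succ0)=e^{-o(N)}.$$

For fixed $\tau>1$, Lemma 2(iii) and (13) show that Lemma 2(ii) applies to $\sqrt\tau\mathbf m$. Take $Y=(\tau-1)M_0-\frac q3\mathbf e\mathbf e^T$ in (15), and use Lemma 2(i) on the right:

$$L(p_\tau)\le L(p)+(\tau-1)K-\frac q{3N}\mathbf e^T\bar A\mathbf e+o(1).$$

Since $L(p_\tau)\ge L(p)$, letting $\tau\downarrow1$ gives $\mathbf e^T\bar A\mathbf e=o(N)$.

Finally take $Y=M_0-\frac\theta2I$, with $\theta$ from Lemma 2(ii) for $\tau=2$. The left side of (15) is at least $N\ln(\theta/2)-o(1)$. This gives $\operatorname{tr}\bar A=O(N)$. ∎

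We can now carry out the cavity step without assuming that $S$ is self-averaging. The argument runs in the direction opposite to the usual one: Theorem 1 supplies $p$, and we solve for the kernel.

*Proof of Theorem 2(a).* Keep $n=N$ and add $k$ spins $\mathbf z$, restricted to a bounded set. Write $\tilde{\mathbf m}=(\mathbf m,\mathbf z)$, $\tilde H=H_{\tilde{\mathbf m}}$ and $X=\operatorname{diag}V''(z_j)$. Enlarge $\mathcal K$ slightly. All estimates below are uniform for $\hat p\in\mathcal K$. Expanding (10) gives

$$\frac{\varphi(\tilde{\mathbf m})}{\varphi(\mathbf m)}=(1+o(1))\prod_{j=1}^k\frac{e^{Q_{\hat p}(z_j)}}{\sqrt{2\pi q}}.\tag{16}$$

To compare the determinants, define $U:\mathbb R^N\to\mathbb R^{N+k}$ by $Uv=(v,\ \mathbf z\,(\mathbf m\cdot v)/|\mathbf m|^2)$. This map embeds $\mathbf m^\perp$ isometrically in $\tilde{\mathbf m}^\perp$ and sends $\mathbf m$ to $\tilde{\mathbf m}$.

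The orthogonal complement of its range is spanned by the vectors $(-z_j\mathbf m/|\mathbf m|^2,\ \mathbf u_j)$, where $\mathbf u_j$ is the standard basis of $\mathbb R^k$. Their Gram matrix is $I+O(1/N)$. Multiplying by its inverse square root gives an orthonormal basis $f_1,\dots,f_k$. The change of basis $(U,f)$ has squared determinant $1+O(1/N)$.

We claim that the blocks of $\tilde H$ are

$$U^T\tilde HU=H+\epsilon\,\mathbf e\mathbf e^T,\qquad U^T\tilde Hf_j=\xi_j+b_jH\mathbf e+b_j'\mathbf e,\qquad f^T\tilde Hf=X+O(N^{-1/2}).\tag{17}$$

Here $H$ has the law of $H_{\mathbf m}$, and the $\xi_j\sim N(0,I/N)$ are independent of $H$ and of each other. Also $\epsilon=2\sum_jz_j^4/|\mathbf m|^2$ and $b_j,b_j'=O(N^{-1/2})$. Random error terms are independent of $H$, and their bounds hold in every $L^r$.

The first block follows by testing on $\mathbf m^\perp$ and on $\mathbf m$, using $\tilde H\tilde{\mathbf m}=2\tilde{\mathbf m}^3$. For the second, test on $v\perp\mathbf m$. The Gaussian matrix contributes $v\cdot\xi_j$, and the diagonal part contributes $O(1/N)$ times $2v\cdot\mathbf m^3=v^TH\mathbf m$. The component along $\mathbf e$ is $2\tilde{\mathbf m}^3\cdot f_j/|\mathbf m|=O(N^{-1/2})$. We give $\xi_j$ an independent Gaussian component along $\mathbf e$ and compensate for it in $b_j'$. The third block follows from $f_j\perp\tilde{\mathbf m}$ and the explicit form of $f_j$.

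Let $\mathcal G$ be the event that $\hat p\in\mathcal K$, $H\succ0$ and $\mathbf e^TA\mathbf e\le\delta_NN$, where $\delta_N\to0$ slowly. By Lemma 3, $\mathcal G$ has probability $1-o(1)$ under the annealed measure of the old system.

Its complement is also negligible for the new system, for bounded $\mathbf z$. Indeed, Lemma 3 gives $\tilde H\succeq(\omega_N/N)\tilde{\mathbf e}\tilde{\mathbf e}^T$ with high probability, for some $\omega_N\to\infty$. Since $U^T\tilde{\mathbf e}=\mathbf e\,|\tilde{\mathbf m}|/|\mathbf m|$ and $\epsilon=O(1/N)$, we get

$$H\succeq\tfrac12U^T\tilde HU\succeq\frac{\omega_N}{2N}\,\mathbf e\mathbf e^T,$$

and the middle matrix is positive definite.

On $\mathcal G$ we have $H\preceq H+\epsilon\mathbf e\mathbf e^T\preceq(1+O(\delta_N))H$. The vectors $r_j=b_jH\mathbf e+b_j'\mathbf e$ satisfy $r_j^TAr_j=o(1)$. The Schur complement of the first block in (17) is thus $X-S+o(1)(1+\|S\|)$, and it is bounded above by $f^T\tilde Hf$. As a function of $S\succeq0$, $\det_+(X-S)$ is continuous and compactly supported. Hence, uniformly on $\mathcal G$,

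$$\mathbb E[\det{}_+\tilde H\mid H]=\det H\,\big(\mathbb E_\xi\det{}_+(X-S)+o(1)\big).\tag{18}$$

Insert (16) and (18) in (9). Let $\psi$ be bounded and continuous on $\mathcal P$, and let $\phi$ be continuous with compact support. With $R_N=\mathbb E\mathcal N_N/\mathbb E\mathcal N_{N+k}$, we obtain

$$\mathbb E^*_{N+k}[\psi(\hat p)\phi(\mathbf z)]=o(1)+R_N\Big\{\mathbb E^*_N\Big[\mathbf 1_{\mathcal G}\,\psi(\hat p)\!\int\! d\mathbf z\,\phi(\mathbf z)\det{}_+(X-S)\prod_j\frac{e^{Q_{\hat p}(z_j)}}{\sqrt{2\pi q}}\Big]+o(1)\Big\}.\tag{19}$$

By Lemma 3 and (1), $S$ is tight. Pass to a subsequence along which $(\hat p,S)$ converges in law in the old system, and $\hat p$ converges in law to some $\mathsf p'\in\mathcal M$ in the new one. By exchangeability, the left side of (19) tends to $\mathbb E[\psi(\mathsf p')\int\phi\prod_j\mathsf p'(z_j)\,d\mathbf z]$.

Take $\psi=1$ and $\phi\ge0$ with large support. Both expectations in (19) then have positive limits, so $R_N\to R\in(0,\infty)$. If $\pi$ and $\pi'$ are the laws of $\mathsf p$ and $\mathsf p'$, we get the identity of measures

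$$\pi'(dp)\prod_jp(z_j)\,d\mathbf z=R\,\pi(dp)\;\mathbb E[\det{}_+(X-S)\mid p]\prod_j\frac{e^{Q_p(z_j)}}{\sqrt{2\pi q}}\,d\mathbf z.$$

Disintegrate over $p$ and insert (7). The factors $e^Q$ cancel, and for $\pi$-almost every $p$

$$\mathbb E[\det{}_+(X-S)\mid p]=C(p)\prod_j\Psi_\mu(V''(z_j)-\chi).$$

By continuity this holds for all $\mathbf z$. Dividing by $\det X$ and sending all $z_j$ to infinity shows that $C(p)=1$. The range of $V''$ is $[-a,\infty)$, and the conditional law of $S$ is invariant under orthogonal conjugation. This proves the first identity in (8).

It remains to invert this identity. Put $r=(k+3)/2$. For $\Theta\succ0$, scaling gives $\int e^{-\operatorname{tr}\Theta X}\det_+X\,dX=\gamma_k(\det\Theta)^{-r}$ with a constant $\gamma_k$. So for a random symmetric matrix $Y$ bounded below,

$$\int e^{-\operatorname{tr}\Theta X}\,\mathbb E\det{}_+(X-Y)\,dX=\gamma_k(\det\Theta)^{-r}\,\mathbb Ee^{-\operatorname{tr}\Theta Y}.\tag{20}$$

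The substitution $X=\mu\,\Theta^{-1/2}X'\Theta^{-1/2}$, familiar from matrix Bessel functions [20], gives

$$\int e^{-\operatorname{tr}\Theta X}\det\Psi_\mu(X)\,dX=\frac{\mu^{kr}}{(\det\Theta)^{r}}\int_{X'\succ0}\det X'\;e^{-\mu\operatorname{tr}X'-\operatorname{tr}\Theta X'^{-1}}dX'.$$

This equals (20) with $Y=2\mu\mathcal W_k^{-1}$. By uniqueness of Laplace transforms, $\mathbb E\det_+(X-S^\circ)=\det\Psi_\mu(X-\chi I)$ for every symmetric $X$. Here and below we condition on $\mathsf p$.

Thus $\mathbb E\det_+(X-S)=\mathbb E\det_+(X-S^\circ)$ for $X\succ-aI$. If $a\ge0$, both sides vanish for all other $X$, because $S$ and $S^\circ$ are positive semidefinite. Equation (20) then shows that $S$ and $S^\circ$ have the same law.

For general $a$, let $\mathcal D$ be the constant-coefficient differential operator whose Laplace symbol is $\det\Theta$. The transform of $\mathbf 1_{X\succ0}$ is proportional to $(\det\Theta)^{-r+1}$. Hence $\mathcal D\det_+$ is a positive multiple of $\mathbf 1_{X\succ0}$, in the sense of distributions. Applying $\mathcal D$ on the open set $\{X\succ-aI\}$ gives the second identity in (8) almost everywhere. Its left side is monotone and its right side is continuous, so it holds everywhere on that set. ∎

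*Proof of Theorem 2(b).* We recover the soft eigenvalues from $S$ at large $k$. The idea is that of Olshanski and Vershik, applied to complex inverse Wishart matrices by Assiotis [21].

In the eigenbasis of $H$ we have $S=\sum_l\alpha_l\,\mathbf g_l\mathbf g_l^T$, with $\alpha_l=1/(N\nu_l)$ and independent standard Gaussian vectors $\mathbf g_l\in\mathbb R^k$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $S$, padded with zeros. They are also the eigenvalues of the matrix with entries $\sqrt{\alpha_l\alpha_{l'}}\;\mathbf g_l\cdot\mathbf g_{l'}$. The Hoffman-Wielandt inequality gives

$$\mathbb E_\xi\sum_l\Big(\frac{\sigma_l}k-\alpha_l\Big)^2\le\frac2k\Big(\frac{\operatorname{tr}A}N\Big)^2.\tag{21}$$

By Lemma 3, $\sigma_l/k-\alpha_l\to0$ in probability when $N\to\infty$ and then $k\to\infty$.

By the result of [12] quoted above, the largest eigenvalues of $S^\circ/k$ converge jointly in law to $2\mu/\Lambda_l$. By (8), the largest eigenvalues of the limiting $S/k$ and of $S^\circ/k$ have the same conditional distribution function on $(-a/k,\infty)$. This proves the claim for $\nu_1$. For $a\ge0$ the two matrices have the same conditional law, which proves the claim for every fixed $l$. ∎

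We have shown that tuning the fields is not always enough to close the cavity equations. For the annealed minima of (2), at every $a>-2$, the lowest eigenvalue is of order $1/N$ and the reaction on the new spin stays random. The reweighting of [3] remains exact, but the Jacobian must be averaged over the reaction, and $s_+$ becomes $s\,e^{-\mu/s}$. The new parameter $\mu$ comes with a new equation, the marginality condition $\langle s^{-2}\rangle=1$. For $a\ge0$ the reaction on one spin is $\chi+\mu/\Gamma$, where $\Gamma$ has density $te^{-t}$, so it has infinite variance. None of this contradicts the SK computation of [3], where the soft mode is expected to lie far above $1/N$.

Three questions remain open. We have not proved that the maximizer of $\Phi$ is unique, which is why Theorem 2 is stated along subsequences. For $-2<a<0$ we have determined the distribution function of the reaction only above $-a$. Finally, all our statements concern the annealed measure, and we do not claim that it agrees with the quenched one.

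---

[1] T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett. **92**, 087203 (2004).

[2] G. Parisi and T. Rizzo, arXiv:cond-mat/0401509.

[3] A. Cavagna, I. Giardina and G. Parisi, *Cavity method for supersymmetry breaking spin glasses*, Phys. Rev. B **71**, 024422 (2005).

[4] T. Rizzo, arXiv:cond-mat/0403261.

[5] A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

[6] A. Yamamura, H. Mabuchi and S. Ganguli, arXiv:2309.08119.

[7] W.-K. Chen, T.-L. Lu and A. Sen, arXiv:2602.11036.

[8] G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05051.

[9] A. Maillard, T. Bonnaire and G. Biroli, arXiv:2602.17779.

[10] J. Kent-Dobias, arXiv:2407.02082; arXiv:2606.28298.

[11] T. Plefka, J. Phys. A **15**, 1971 (1982).

[12] J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009). We use their parameters $(\beta,a)=(1,3)$.

[13] P. J. Forrester, J. Math. Phys. **35**, 2539 (1994). The formula is the limit at $t=x/k$ of $\mathbb P(\mathcal W_k\succ tI)=e^{-kt/2}\,\mathbb E\det(I+t\mathcal W_k^{-1})=e^{-kt/2}\sum_j\binom kj t^j/(j+1)!$.

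[14] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009), Theorems 6.2 and 6.4.

[16] M. Müller, L. Leuzzi and A. Crisanti, Phys. Rev. B **74**, 134431 (2006).

[17] L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972); P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[18] M. Celentano, Z. Fan and S. Mei, Ann. Statist. **51**, 519 (2023).

[19] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[20] C. S. Herz, Ann. of Math. **61**, 474 (1955).

[21] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996); T. Assiotis, SIGMA **15**, 067 (2019).
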